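# A Sharp Cubic Threshold for Dictionary Learning and Independent Component Analysis over the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal dictionary can be learned in a single optimization by maximizing the $\ell_p$ norm of the coefficients over the orthogonal group $O(n)$. Smaller exponents are more robust, but the absence of spurious local maximizers has only been established for $p=4$, where the objective is a polynomial. We show that the threshold is $p=3$. First, the entrywise $\ell_p$ norm on $O(n)$ has no spurious local maximizer if $p\ge 3-1/\sqrt n$, and it has one if $2<p\le 3-33/\sqrt n$. The spurious maximizers are built from finite projective planes. Second, for $3\le p\le 4$, the population objective has no spurious local maximizer for Bernoulli–Gaussian coefficients of any sparsity, nor for other Gaussian scale mixtures. For $p=3$ and Bernoulli–Gaussian coefficients, we give a version with polynomially many samples. Third, cubic growth is necessary. Every contrast that grows more slowly, including log cosh, Huber and $\ell_1$, has a spurious local optimum for some i.i.d. Gaussian scale mixture.

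## 1 Introduction

Complete dictionary learning and independent component analysis (ICA) both seek a linear map that turns data into sparse or independent coordinates (Comon, 1994; Spielman et al., 2012). After whitening, the map is orthogonal, and it is usually found by optimizing a sum of contrasts over the orthogonal group. This optimization is nonconvex, so its success depends on whether all local optima are correct.

The classical contrast is the fourth power, which underlies varimax rotation (Kaiser, 1958), kurtosis-based ICA and $\ell_4$ dictionary learning (Zhai et al., 2020). Fourth powers are sensitive to outliers, and contrasts that grow more slowly are often preferred (Hyvärinen, 1999). In particular, Shen et al. (2020) studied $\ell_p$ maximization for integers $p>2$ and found that $p=3$ performed best. Jin (2026) recently proved that the $\ell_4$ norm has no spurious local maximizer on $O(n)$. To our knowledge, it has remained open whether the same holds for $p=3$, and more generally how slowly a contrast can grow before spurious optima must appear.

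We answer both questions in Theorems 1–4. First, we locate the transition for the entrywise $\ell_p$ norm at $p=3-\Theta(n^{-1/2})$. Second, we prove that the population objective has no spurious local maximizer for $3\le p\le4$ whenever the sources are independent Gaussian scale mixtures with finite $p$-th moments, at most one of them Gaussian. This includes the Bernoulli–Gaussian model at every sparsity level. Finally, we prove that no contrast of subcubic growth has this property, so $|y|^3$ has the slowest possible growth.

These results concern the geometry of the objectives. Our sample bound is polynomial but crude, and we do not estimate how often a randomly initialized algorithm reaches the spurious optima that we construct.

**Related work.** The closest result is that of Jin (2026), who shows that every critical point of the $\ell_4$ norm on $O(n)$, other than a signed permutation, has an explicit rank-two ascent direction. Our positive results also use rank-two directions, and we claim no novelty for that device. Zhai et al. (2020) and Shen et al. (2020) prove that the *global* maximizers of the empirical $\ell_4$ and $\ell_p$ objectives are close to the dictionary. Ge et al. (2015) prove a strict saddle property for a different quartic objective that also recovers all components together.

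More is known when one component is extracted at a time, by optimizing over a sphere (Delfosse and Loubaton, 1995; Palmer et al., 2010; Sun et al., 2017; Belkin et al., 2018; Bai et al., 2019). We compare with these results in Section 3.5.

Two-valued orthogonal matrices derived from projective planes appear in Banica et al. (2012), and Banica and Nechita (2013) study such matrices as critical points of all entrywise norms. Those papers seek the flattest orthogonal matrices, whereas we seek the sparsest. Our new ingredient is a bound on the tangent space at these matrices (Lemma 4).

## 2 Preliminaries

This section fixes the objectives, the source model and the terminology. Throughout, $n\ge2$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. We write $\circ$ for the entrywise product and $Z$ for a standard normal variable.

### 2.1 Objective functions

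We observe $Y=AS$, where $A\in O(n)$ is unknown and $S$ has independent coordinates of equal variance. A candidate demixing matrix $U\in O(n)$ produces $UY=WS$ with $W=UA$. It is correct exactly when $W$ is a signed permutation matrix, so we work with $W$ and denote its rows by $w_i$.

**Definition 1 (Objectives).** For a contrast $G:\mathbb R\to\mathbb R$ and an exponent $p>0$, let
$$
F_G(W)=\sum_{i=1}^n\mathbb E\,G(w_i^\top S),\qquad \Phi_p(W)=\frac1p\sum_{i,j}|W_{ij}|^p .
$$
We write $F_p$ for $F_G$ when $G(y)=|y|^p/(p\,\mathbb E|Z|^p)$.

The objectives $F_p$ and $\Phi_p$ are maximized if $p>2$ and minimized if $p<2$. All of these objectives take a single value on the set of signed permutations when the sources are symmetric.

### 2.2 Sparse and heavy-tailed sources

**Definition 2 (Scale-mixture sources).** The sources are *Gaussian scale mixtures* if $S_j=\sqrt{V_j}\,Z_j$, where the $V_j\ge0$ have a common finite positive mean, the $Z_j$ are standard normal, and all $2n$ variables are independent. They are *Bernoulli–Gaussian* with parameter $\theta\in(0,1)$ if every $V_j$ is Bernoulli$(\theta)$.

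The class also contains the Laplace, logistic and Student-t distributions. A source is Gaussian exactly when $V_j$ is constant.

Let $P=W\circ W$, which is doubly stochastic. Given $V$, the output $w_i^\top S$ is normal with variance $T_i=\sum_jP_{ij}V_j$. With $\Psi(v)=\mathbb E\,G(\sqrt v Z)$, it follows that
$$
F_G(W)=\sum_i\mathbb E\,\Psi(T_i),\qquad F_p(W)=\frac1p\sum_i\mathbb E\,T_i^{p/2}. \tag{1}
$$
For Bernoulli–Gaussian sources, $F_p/\theta\to\Phi_p$ as $\theta\to0$. The entrywise norm is therefore the sparse limit of the population objective.

### 2.3 Benign landscapes

Tangent vectors to $O(n)$ at $W$ have the form $\Delta=\Omega W$ with $\Omega$ skew-symmetric. Let $\dot F$ and $\ddot F$ be the first two derivatives of $t\mapsto F(e^{t\Omega}W)$ at zero. If $F$ is $C^2$ near $W$ in $\mathbb R^{n\times n}$, then $\Omega^2=-\Delta\Delta^\top$ gives
$$
\dot F=\langle\nabla F\,W^\top,\Omega\rangle,\qquad \ddot F=\nabla^2F[\Delta,\Delta]-\langle\nabla F\,W^\top,\Delta\Delta^\top\rangle. \tag{2}
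$$
In particular, $W$ is a critical point exactly when $\nabla F\,W^\top$ is symmetric.

**Definition 3 (Benign objective).** An objective is *benign* if every critical point that is not a signed permutation has a direction with $\ddot F>0$. A local optimum is *spurious* if it is not a signed permutation. A local maximizer is *nondegenerate* if $\ddot F<0$ for all $\Omega\ne0$.

By compactness, the local maximizers of a benign objective are exactly the signed permutations, and all of them are global.

## 3 Theoretical Guarantees

Section 3.1 computes the second variation along a rotation in one plane. Section 3.2 derives the positive results from it, and Sections 3.3 and 3.4 prove the matching negative results.

### 3.1 Second variation along a planar rotation

The derivatives of $\Phi_p$ and $F_p$ have a common form.

**Lemma 1 (Weights and curvature).** Let $p>2$ and $s=p/2-1$. For $F=\Phi_p$, set
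$$
d_{ij}=P_{ij}^{\,s},\qquad \Gamma(\Delta)=2s\sum_{i,j}d_{ij}\Delta_{ij}^2 .
$$
For $F=F_p$, with scale-mixture sources that have finite $p$-th moments, set
$$
d_{ij}=\operatorname{Cov}(T_i^s,V_j),\qquad \Gamma(\Delta)=2s\sum_i\mathbb E\Big[T_i^{s-1}\Big(\sum_jW_{ij}\Delta_{ij}V_j\Big)^2\Big],
$$
where the integrand is zero if $T_i=0$. In both cases, with $D=(d_{ij})$ and $\Lambda=(D\circ W)W^\top$,
$$
\dot F=\langle\Lambda,\Omega\rangle,\qquad \ddot F=\sum_{i,j}d_{ij}\Delta_{ij}^2-\langle\Lambda,\Delta\Delta^\top\rangle+\Gamma(\Delta). \tag{3}
$$
All $d_{ij}$ are nonnegative. For $F_p$, we have $d_{ij}>0$ exactly when $W_{ij}\neq0$ and $V_j$ is not constant.

*Proof.* For $\Phi_p$, substitute into (2).

For $F_p$, the map $w\mapsto(\sum_jw_j^2V_j)^{p/2}$ is $C^2$. On bounded sets, its derivatives up to order two are at most a constant times $\max_jV_j^{p/2}$. We may therefore differentiate (1) under the expectation. This yields (3) with $\mathbb E[T_i^sV_j]=d_{ij}+c_i$ in place of $d_{ij}$, where $c_i=\mathbb ET_i^s\,\mathbb EV_1$.

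The terms $c_i$ add $\operatorname{diag}(c_i)$ to $\Lambda$. They do not affect $\dot F$, because $\Omega$ has zero diagonal, and they cancel between the first two terms of $\ddot F$.

For the sign of $d_{ij}$, condition on $(V_k)_{k\ne j}$ and write $T_i^s=f(V_j)$. The function $f$ is constant if $W_{ij}=0$ and strictly increasing otherwise. The claim follows from
$$2\operatorname{Cov}(f(V_j),V_j)=\mathbb E[(f(V_j)-f(V_j'))(V_j-V_j')],$$
where $V_j'$ is an independent copy of $V_j$. ∎

For a pair of indices $(a,b)$, the *pivot direction* rotates row $a$ toward the $b$-th coordinate axis. It is defined by
$$
\Omega=e_av^\top-ve_a^\top\quad\text{with } v=We_b,\qquad\text{so that}\qquad \Delta_{ij}=\delta_{ia}\delta_{jb}-W_{ib}W_{aj}. \tag{4}
$$

**Lemma 2 (Pivot identity).** Let $W\in O(n)$ and $u=P_{ab}$. The direction (4) satisfies $\|\Omega\|^2=2(1-u)$ and
$$
\ddot F+W_{ab}\dot F=\sum_{i,j}P_{ib}P_{aj}\,(d_{ab}+d_{ij}-d_{aj}-d_{ib})+\Gamma(\Delta). \tag{5}
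$$
The summands with $i=a$ or $j=b$ vanish. If $d_{ab}$ is a largest weight in its row and in its column, then
$$
\ddot F+W_{ab}\dot F\ \ge\ \Gamma(\Delta)-(1-u)^2d_{ab}. \tag{6}
$$

*Proof.* We have
$$\Delta\Delta^\top=e_ae_a^\top+vv^\top-W_{ab}(e_av^\top+ve_a^\top),$$
whose trace is $2(1-u)$. Since $\Lambda v=(D\circ W)e_b$,
$$
e_a^\top\Lambda e_a=\sum_jP_{aj}d_{aj},\qquad v^\top\Lambda v=\sum_iP_{ib}d_{ib},\qquad e_a^\top\Lambda v=d_{ab}W_{ab}.
$$
Also $\dot F=e_a^\top\Lambda v-v^\top\Lambda e_a$. Hence
$$
\langle\Lambda,\Delta\Delta^\top\rangle=\sum_jP_{aj}d_{aj}+\sum_iP_{ib}d_{ib}-2ud_{ab}+W_{ab}\dot F .
$$
From (4),
$$\sum_{i,j}d_{ij}\Delta_{ij}^2=(1-2u)d_{ab}+\sum_{i,j}P_{ib}P_{aj}d_{ij}.$$
Substituting both expressions into (3) and using $\sum_{i,j}P_{ib}P_{aj}=1$ gives (5).

For (6), each bracket with $i\ne a$ and $j\ne b$ is at least $-d_{ab}$. The coefficients of these brackets sum to $(1-u)^2$. ∎

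### 3.2 Guarantees from cubic growth

We start with the entrywise norm. A single pivot handles $p\ge3$, and an average over all pivots extends the result slightly below $3$.

**Theorem 1 (Benign entrywise norms).** If $p\ge3-1/\sqrt n$, then $\Phi_p$ is benign on $O(n)$.

*Proof.* Note that $p>2$. Suppose $W$ is critical, is not a signed permutation, and has $\ddot F\le0$ in every direction. We show that $\epsilon=3-p$ exceeds $1/\sqrt n$.

Delete every row and column that contains an entry $\pm1$. What remains is an orthogonal matrix of order at most $n$ with the same three properties, and it suffices to prove the claim for that matrix. We may thus assume $u=\max_{i,j}P_{ij}<1$.

*The largest entry is small.* Take $(a,b)$ with $P_{ab}=u$, and set
$$
B=\sum_{j\ne b}P_{aj}d_{aj}+\sum_{i\ne a}P_{ib}d_{ib}\le2(1-u)d_{ab}.
$$
The sum in (5) is at least $(1-u)^2d_{ab}-(1-u)B$. Keeping only row $a$ and column $b$ in $\Gamma$ gives $\Gamma(\Delta)\ge(p-2)[(1-u)^2d_{ab}+uB]$. Therefore
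$$
0\ge\ddot F\ge(p-1)(1-u)^2d_{ab}-\big(1-(p-1)u\big)B .
$$
This forces $(p-1)u<1$. The upper bound on $B$ then gives $0\ge(1-u)d_{ab}\,[(p-1)u-\epsilon]$, that is,
$$
0<u\le\frac{\epsilon}{p-1}. \tag{7}
$$
In particular $p<3$, and so $s<1$.

*The largest entry cannot be too small.* For an arbitrary pivot $(a,b)$, equation (5) reads
$$
\ddot F=(p-1)\big[d_{ab}+(PD^\top P)_{ab}\big]-2(p-2)P_{ab}d_{ab}-\sum_jP_{aj}d_{aj}-\sum_iP_{ib}d_{ib}.
$$
Multiply by $P_{ab}$ and sum over all pivots. Since $P$ is doubly stochastic and $P_{ab}\le u$,
$$
0\ge(p-1)\langle P,PD^\top P\rangle-\big(\epsilon+2(p-2)u\big)\langle P,D\rangle .
$$
Here $\langle P,D\rangle\le nu^s$. Also $D\ge u^{s-1}P$ entrywise, so
$$
\langle P,PD^\top P\rangle\ge u^{s-1}\operatorname{tr}\big[(P^\top P)^2\big]\ge u^{s-1},
$$
because $1$ is an eigenvalue of $P^\top P$. Thus $p-1\le nu(\epsilon+2(p-2)u)$. Inserting (7) gives
$$(p-1)^3\le n\epsilon^2(3p-5).$$
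Finally, $(p-1)^3-(3p-5)=(p-2)^2(p+1)>0$. Hence $n\epsilon^2>1$. ∎

For the population objective, a weight depends on its whole row and on the source distributions. The next inequality compares the two terms on the right side of (6) for all of these at once.

**Lemma 3 (Moment inequality).** Let $\frac12\le s\le1$, and let $X\ge0$ be nonconstant with $\mathbb EX^{s+1}<\infty$. Suppose that either $X$ is bounded away from zero and $c\in\mathbb R$, or $c=0$. Then
$$
2s\,\mathbb E\big[X^{s-1}(X-c)^2\big]>\operatorname{Cov}(X^s,X).
$$

*Proof.* Write $m_r=\mathbb EX^r$. The right side equals $m_{s+1}-m_sm_1$, which is positive. If $c=0$, the left side is at least $m_{s+1}$, and the claim follows.

Otherwise, minimizing over $c$ gives
$$
\mathbb E\big[X^{s-1}(X-c)^2\big]\ge m_{s+1}-\frac{m_s^2}{m_{s-1}}\ge m_{s+1}-m_sm_1 .
$$
The last step uses $m_s\le m_1m_{s-1}$, which holds because $x^{s-1}$ is nonincreasing. That step is strict if $s<1$, and $2s\ge1$. If $s=1$, the factor $2s=2$ gives strictness. ∎

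**Theorem 2 (Benign population objectives).** Let $3\le p\le4$. Suppose that the sources are Gaussian scale mixtures with finite $p$-th moments, and that at most one is Gaussian. Then $F_p$ is benign on $O(n)$ for every $n$.

*Proof.* Let $W$ be a critical point that is not a signed permutation. Call an entry *mixed* if $0<P_{ij}<1$, and choose $(a,b)$ to maximize $d_{ab}$ over the mixed entries.

Some row has two mixed entries, and one of them belongs to a non-Gaussian source. By Lemma 1, $d_{ab}>0$, and so $V_b$ is not constant. Every other entry in row $a$ or column $b$ is mixed or zero, and zero entries have weight zero. Thus (6) applies.

Let $u=P_{ab}$, and write $T=T_a=uV_b+R$, where $R\ge0$ is independent of $V_b$. By (4),
$$
\sum_jW_{aj}\Delta_{aj}V_j=W_{ab}(V_b-T)=W_{ab}\,\frac{1-u}{u}\,(T-c),\qquad c=\frac{R}{1-u}.
$$
Also $d_{ab}=u^{-1}\mathbb E\operatorname{Cov}(T^s,T\mid R)$. Keeping only row $a$ in $\Gamma$, we obtain from (6) that
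$$
\ddot F+W_{ab}\dot F\ge\frac{(1-u)^2}{u}\,\mathbb E\Big[2s\,\mathbb E\big[T^{s-1}(T-c)^2\mid R\big]-\operatorname{Cov}(T^s,T\mid R)\Big]. \tag{8}
$$

Given $R$, the variable $T$ is nonconstant. It is bounded away from zero if $R>0$, and $c=0$ if $R=0$. Since $s\in[\frac12,1]$, Lemma 3 shows that the right side of (8) is positive. As $\dot F=0$, we conclude that $\ddot F>0$. ∎

**Remark 1 (Partial dictionaries).** The objective may be summed over the first $m\le n$ rows only. The other rows then have zero weights and zero curvature. The same proof gives an ascent direction at every critical point where one of the first $m$ rows is not a signed coordinate vector.

Inequality (8) does not require $W$ to be critical, so it also controls approximate critical points. Let $\widehat F_3$ be $F_3$ with the expectation replaced by an average over $N$ independent samples.

**Corollary 1 (Recovery from polynomially many samples).** Let the sources be Bernoulli–Gaussian with parameter $\theta\in(0,1)$. Fix $0<\delta\le1/(4n^2)$ and $0<\eta<1$, and suppose that
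$$
\varepsilon=\frac{\theta^2(1-\theta)\,\delta^{3/2}}{16n},\qquad N\ge\Big(\frac{40n^3}{\eta\,\varepsilon}\Big)^2 .
$$
With probability at least $1-\eta$, the following holds for all $W\in O(n)$. If the first and second derivatives of $\widehat F_3$ at $W$ are at most $\varepsilon$ in every direction with $\|\Omega\|=1$, then $W$ is within distance $\sqrt{2n\delta}$ of a signed permutation.

The proof is in Appendix A.1. The condition on $W$ is the usual stopping criterion for second-order methods on manifolds (Boumal et al., 2019), and it involves no assumption on the initialization.

### 3.3 Spurious maximizers from projective planes

The proof of Theorem 1 indicates what a spurious maximizer must look like when $p$ is close to $3$. Its entries must be small, and its larger entries must form few rectangles. Incidence matrices of projective planes are the classical dense patterns without rectangles (cf. Kővári et al., 1954).

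Let $q$ be a prime power and $n=q^2+q+1$. Let $M$ be the $n\times n$ line–point incidence matrix of the projective plane over $\mathbb F_q$. Each row and column of $M$ has $q+1$ ones, and $MM^\top=qI+J$, where $J=\mathbf 1\mathbf 1^\top$. Define
$$
\alpha=\frac1{q+1+\sqrt q},\qquad Q=\frac{M-\alpha J}{\sqrt q}.
$$
Since $\alpha n=q+1-\sqrt q$, direct multiplication gives
$$
QQ^\top=I,\qquad Q\mathbf 1=\mathbf 1,\qquad 2\alpha\sqrt q+\alpha^2n=1. \tag{9}
$$
The entries of $Q$ equal $\tau=(1-\alpha)/\sqrt q$ where $M_{ij}=1$. They equal $-\beta\tau$ elsewhere, with $\beta=1/(q+\sqrt q)$.

The key property of $Q$ is that a tangent vector can place only about half of its squared norm on the large entries.

**Lemma 4 (Tangent vectors at a projective plane).** Every tangent vector $\Delta$ at $Q$ satisfies
$$
\|M\circ\Delta\|^2\le\rho\,\|\Delta\|^2,\qquad \rho=\frac12\Big(1+\frac1q\Big).
$$

*Proof.* Let $X=M\circ\Delta$, $r=X\mathbf 1$, $c=X^\top\mathbf 1$ and $z=\mathbf 1^\top X\mathbf 1$. Consider
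$$
\operatorname{tr}\big[(XM^\top)^2\big]=\sum_{i,j,k,l}X_{ij}M_{kj}X_{kl}M_{il}.
$$
A nonzero term requires both points $j,l$ to lie on both lines $i,k$. This forces $i=k$ or $j=l$, so the sum equals $\|r\|^2+\|c\|^2-\|X\|^2$. Expanding $Q$, and then substituting $M=\sqrt q\,Q+\alpha J$ in the cross term, gives
$$
\begin{aligned}
q\operatorname{tr}\big[(XQ^\top)^2\big]&=\|r\|^2+\|c\|^2-\|X\|^2-2\alpha\,c^\top M^\top r+\alpha^2z^2\\
&=\|r\|^2+\|c\|^2-\|X\|^2-2\alpha\sqrt q\,c^\top Q^\top r-\alpha^2z^2 .
\end{aligned}
$$
We have $|c^\top Q^\top r|\le\|r\|\|c\|$ and $z^2=(\mathbf 1^\top r)(\mathbf 1^\top c)\le n\|r\|\|c\|$. By (9), the last two terms sum to at least $-\|r\|\|c\|$. Hence $\operatorname{tr}[(XQ^\top)^2]\ge-\|X\|^2/q$.

Let $K$ be the skew-symmetric part of $XQ^\top$. Then
$$\|K\|^2=\tfrac12\big(\|X\|^2-\operatorname{tr}[(XQ^\top)^2]\big)\le\rho\|X\|^2 .$$
Writing $\Delta=\Omega Q$, we conclude that $\|X\|^2=\langle X,\Delta\rangle=\langle K,\Omega\rangle\le\sqrt\rho\,\|X\|\|\Delta\|$. ∎

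**Lemma 5 (Criterion for a spurious maximizer).**

(a) The matrix $Q$ is critical for every objective $\sum_i\phi(w_i)$ in which $\phi$ is differentiable away from zero and invariant under permutations of coordinates.

(b) Let $\psi$ be even and $C^2$, and put
$$
d_1=\frac{\psi'(\tau)}{\tau},\quad d_0=\frac{\psi'(\beta\tau)}{\beta\tau},\quad h_1=\psi''(\tau),\quad h_0=\psi''(\beta\tau),\quad \mu=(1-\alpha)d_1+\alpha d_0 .
$$
Suppose that $d_1\ge d_0$ and $\max\{h_0,\ \rho h_1+(1-\rho)h_0\}<\mu$. Then $Q$ is a nondegenerate local maximizer of $F(W)=\sum_{i,j}\psi(W_{ij})$, and $\nabla F(Q)\,Q^\top\succeq\mu I$.

*Proof.* (a) By symmetry, the $(i,j)$ entry of the gradient at $Q$ depends only on $M_{ij}$. The gradient is therefore a linear combination of $Q$ and $J$. By (9), its product with $Q^\top$ is a combination of $I$ and $J$, which is symmetric.

(b) Here
$$\nabla F=d_0Q+(d_1-d_0)\tau M=\mu Q+(d_1-d_0)\tau\alpha J,$$
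so $\nabla F\,Q^\top\succeq\mu I$. For a unit tangent vector $\Delta$, let $x=\|M\circ\Delta\|^2$. Then (2) gives $\ddot F\le xh_1+(1-x)h_0-\mu$. This bound is affine in $x$ and negative at $x=0$ and $x=\rho$. By Lemma 4, $x\in[0,\rho]$. ∎

**Theorem 3 (Spurious maximizers below the cubic exponent).**

(a) If $q\ge32$ is a prime power and $2<p\le3-10/q$, then $Q$ is a nondegenerate local maximizer of $\Phi_p$.

(b) For every $n$ and $p$ with $2<p\le3-33/\sqrt n$, the objective $\Phi_p$ has a nondegenerate spurious local maximizer on $O(n)$.

(c) For every $p\in(2,3)$ there are $n_0$ and $\theta_0>0$ with the following property. For all $n\ge n_0$ and all Bernoulli–Gaussian sources with $\theta\le\theta_0$, the objective $F_p$ has a nondegenerate spurious local maximizer.

*Proof.* (a) Let $x=p-2$ and $\psi(w)=|w|^p/p$. After division by $\tau^x$, the quantities in Lemma 5 are $d_1=1$, $d_0=\beta^x$ and $h_k=(1+x)d_k$. Since $h_0\le h_1$, the criterion is $\rho h_1+(1-\rho)h_0<\mu$. This rearranges to
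$$
x<(1-\beta^x)\Big[(1+x)\,\frac{q-1}{2q}-\alpha\Big]. \tag{10}
$$
As $q\to\infty$, the right side tends to $(1+x)/2$, which exceeds $x$ exactly when $p<3$. Appendix A.2 verifies (10) on the stated range.

(b) The hypothesis forces $n>33^2$. Let $q$ be the largest power of two with $q^2+q+1\le n$. Then $q\ge32$ and $\sqrt n<2q+1\le3.3q$, so $p\le3-10/q$. By part (a) and Lemma 5, $Q$ is a nondegenerate local maximizer with $\Lambda\succ0$. By Lemma 6 in Appendix A.3, so is $Q\oplus I\in O(n)$.

(c) Fix a prime power $q\ge32$ with $10/q\le3-p$, and let $n_0=q^2+q+1$. By Lemma 5(a), $Q$ is critical for $F_p$ at every $\theta$. Two or more of the $V_j$ are nonzero with probability $O(\theta^2)$, so at $Q$,
$$
d_{ij}=\theta|Q_{ij}|^{p-2}+O(\theta^2),\qquad \Gamma(\Delta)=\theta(p-2)\sum_{i,j}|Q_{ij}|^{p-2}\Delta_{ij}^2+O(\theta^2)\|\Delta\|^2 .
$$
Thus $\Lambda/\theta$ and the quadratic form $\ddot F/\theta$ converge to their counterparts for $\Phi_p$. For small $\theta$, the matrix $Q$ is therefore a nondegenerate local maximizer with $\Lambda\succ0$. Lemma 6 extends this to all $n\ge n_0$ with the same $\theta_0$. ∎

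The maximizers in part (a) recover none of the dictionary. Every entry of $Q$ is smaller than $q^{-1/2}$ in absolute value, and $\Phi_p(Q)\le q^{-(p-2)/2}\,\Phi_p(I)$.

### 3.4 Necessity of cubic growth

A contrast that is not a power might be expected to avoid these maximizers. The next theorem shows that none of subcubic growth does. It assumes no smoothness, and applying it to $-G$ covers minimization.

**Theorem 4 (No subcubic contrast works for all scale mixtures).** Let $G$ be measurable and bounded in absolute value by a polynomial, with
$$\limsup_{|y|\to\infty}\frac{G(y)}{|y|^3}\le0 .$$
Then there are a dimension $n$ and i.i.d. unit-variance sources, each a mixture of two centered Gaussians with distinct positive variances, for which $F_G$ has a spurious local maximizer. If $\Psi$ is strictly convex, this maximizer can be taken to be nondegenerate and equal to a matrix $Q$ from Section 3.3.

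*Proof.* The function $\Psi$ is real-analytic on $(0,\infty)$, because $\sqrt v\,\Psi(v)$ is a Laplace transform in $1/v$. The growth condition gives $\limsup_{v\to\infty}\Psi(v)/v^{3/2}\le0$. Adding $c_0+c_1y^2$ to $G$ changes $F_G$ by a constant, so we may assume $\Psi(1)=\Psi'(1)=0$. Set $k(t)=2\Psi'(1+t)$.

For $\xi>0$ and $0<\theta<\min\{1,1/\xi\}$, let $V_j=1-\theta\xi+\xi B_j$ with independent Bernoulli$(\theta)$ variables $B_j$. On $O(n)$,
$$
F_G(W)=\sum_i\sum_{I\subseteq\{1,\dots,n\}}\theta^{|I|}(1-\theta)^{n-|I|}\,\Psi\Big(1-\theta\xi+\xi\sum_{j\in I}W_{ij}^2\Big).
$$
The terms with $I=\emptyset$ or $|I|\ge2$ are $O(\theta^2)$, along with their derivatives. For fixed $n$ and $\xi$, it follows that as $\theta\to0$,
$$
\frac{F_G}{\theta}\ \to\ F_0(W)=\sum_{i,j}\Psi(1+\xi W_{ij}^2)\qquad\text{in } C^2(O(n)). \tag{11}
$$

*Case 1: $k(t_0)>0$ for some $t_0>0$.* We claim that some $t>0$ satisfies
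$$
k(t)>0\qquad\text{and}\qquad 2tk'(t)<k(t). \tag{12}
$$
If not, $k(t)/\sqrt t$ has a nonnegative derivative wherever it is positive. It then stays at or above its value at $t_0$ for all $t\ge t_0$. Integrating gives $\liminf_{v\to\infty}\Psi(v)/v^{3/2}>0$, a contradiction.

Fix $t$ as in (12). For the plane of order $q$, take $\xi=t/\tau^2$ and $\psi(w)=\Psi(1+\xi w^2)$. After division by $\xi$, the quantities in Lemma 5 satisfy
$$d_1=k(t),\qquad h_1=k(t)+2tk'(t)<2k(t).$$
The quantities $d_0$ and $h_0$ are the same expressions evaluated at $\beta^2t$. As $q\to\infty$, we have $d_0,h_0\to0$, $\mu\to k(t)$ and $\rho\to\frac12$. So for large $q$, the matrix $Q$ is a nondegenerate local maximizer of $F_0$.

By Lemma 5(a), $Q$ is also critical for $F_G$. By (11), it is a nondegenerate local maximizer of $F_G$ for small $\theta$. A strictly convex $\Psi$ always falls under this case.

*Case 2: $k\le0$ on $(0,\infty)$.* If $k$ vanishes identically, then $\Psi\equiv0$ by analyticity, and every matrix is a maximizer.

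Otherwise $\Psi(1+\xi)<0$ for some $\xi>0$. Let $n$ be a power of two, and let $H\in O(n)$ be a normalized Hadamard matrix. As $n\to\infty$,
$$F_0(I)=n\Psi(1+\xi)\to-\infty,\qquad F_0(H)=n^2\Psi(1+\xi/n)=O(1).$$
For large $n$ and small $\theta$, (11) gives $F_G(H)>F_G(I)$. Every global maximizer is then spurious. ∎

The function $\Psi$ is strictly convex whenever $G$ is even and $G(\sqrt x)$ is strictly convex. This covers $G(y)=-\log\cosh y$, $G(y)=e^{-y^2/2}$ and $G(y)=-|y|$. For these contrasts, Jensen's inequality shows that the signed permutations remain global maximizers, so the failure is one of optimization alone.

For $p<2$, spurious optima already occur in dimension seven, at every sparsity level. The same example shows that Theorem 2 needs some upper limit on $p$.

**Proposition 1 (Small and large exponents).** Let $n\ge7$, and let the sources be Bernoulli–Gaussian with any $\theta\in(0,1)$.

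(a) For $0<p<2$, both $\Phi_p$ and $F_p$ have a spurious strict local minimizer.

(b) For all sufficiently large $p$, depending on $\theta$, the objective $F_p$ has a nondegenerate spurious local maximizer.

The proof is in Appendix A.4. Together with Theorems 1 and 3, it classifies all exponents for the entrywise problem.

**Corollary 2 (Classification of exponents).** Let $p>0$ with $p\ne2$, and optimize $\Phi_p$ as in Section 2.1. There is no spurious local optimum in any dimension if and only if $p\ge3$.

### 3.5 Related guarantees

At $p=4$, Theorem 1 recovers the theorem of Jin (2026). For i.i.d. sources, $F_4$ is an affine function of $\Phi_4$, so that theorem applies to all such sources with positive excess kurtosis. In this respect it is broader than Theorem 2, which requires scale mixtures. No such reduction is available at $p=3$, and Lemma 3 takes its place.

On the sphere, convexity in the squared coordinates rules out spurious maximizers (Belkin et al., 2018; see also Palmer et al., 2010). This convexity holds for every $p>2$. Theorem 3 shows that it is insufficient on $O(n)$, so the threshold at $3$ comes from the orthogonality between rows.

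Wei (2014) found spurious attractors of one-unit FastICA for bimodal sources. The sources in Theorem 4 are symmetric and unimodal.

## 4 Numerical Examples

Criterion (10) is explicit, and it also holds for some planes smaller than those in Theorem 3(a). Table 1 evaluates it in three cases. These are direct evaluations of the formula, and we report no simulations.

| $p$ | $q$ | $n$ | Left side of (10) | Right side of (10) | Largest entry of $Q$ |
|---|---|---|---|---|---|
| 2.1 | 13 | 183 | 0.1 | 0.110 | 0.262 |
| 2.5 | 17 | 307 | 0.5 | 0.517 | 0.232 |
| 2.9 | 64 | 4161 | 0.9 | 0.902 | 0.123 |

*Table 1. Projective planes that give spurious local maximizers of $\Phi_p$.*

For example, $\Phi_{2.9}$ is benign for all $n\le100$ by Theorem 1. It has a spurious local maximizer for all $n\ge4161$ by Table 1 and Lemma 6.

## 5 Discussion

When all components are estimated together, cubic growth is the least that can guarantee a benign landscape for all Gaussian scale mixtures, and $|y|^3$ attains it. This gives a geometric reason for choosing $\ell_3$ maximization. It also shows that a guarantee for a more robust contrast must restrict either the sources or the dimension.

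Several quantitative questions remain. Theorems 1 and 3 determine the order of the window below $p=3$, but they leave a gap between the constants $1$ and $33$. We have not found the largest exponent for which Theorem 2 holds, and the sample bound in Corollary 1 is surely far from optimal. It would also be useful to know the size of the basins of the spurious maximizers, since this decides whether random initialization avoids them.

## A Supporting Proofs

### A.1 Recovery from finitely many samples

We prove Corollary 1. Let $F=F_3$, so that $s=\frac12$, and let $\sigma=\theta(1-\theta)$.

*Uniform convergence.* Write $\widehat F_3-F_3=\sum_ie(w_i)$. The Hessian $\nabla^2e(w)$ is $2/\mathbb E|Z|^3$ times the centered sample mean of $|w^\top S|\,SS^\top$. Let $\zeta=\sup_{\|w\|=1}\|\nabla^2e(w)\|_{\rm op}$.

We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent uniform signs $\epsilon_t$, a bounded set $\mathcal X\subset\mathbb R^N$, and 1-Lipschitz functions $\varphi_t$ with $\varphi_t(0)=0$, it states that
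$$\mathbb E\sup_{x\in\mathcal X}\Big|\sum_t\epsilon_t\varphi_t(x_t)\Big|\le2\,\mathbb E\sup_{x\in\mathcal X}\Big|\sum_t\epsilon_tx_t\Big|.$$
For the $(j,k)$ entry, first symmetrize. Then apply this inequality with $x_t=|S_jS_k|\,w^\top S$ and $\varphi_t(x)=\operatorname{sign}(S_jS_k)|x|$, both evaluated at sample $t$. The expected supremum of the absolute centered sample mean is at most
$$4\big(\mathbb E[\|S\|^2S_j^2S_k^2]/N\big)^{1/2}\le4\sqrt{15n/N}.$$
Summing over entries and using $\mathbb E|Z|^3=2\sqrt{2/\pi}$ gives $\mathbb E\zeta\le20n^{5/2}/\sqrt N$.

Since $e$ is homogeneous of degree three, $\nabla e(w)=\frac12\nabla^2e(w)\,w$. By (2), the first and second derivatives of $\widehat F_3-F_3$ in unit directions are at most $2\sqrt n\,\zeta$ in absolute value. By Markov's inequality, $2\sqrt n\,\zeta\le\varepsilon$ with probability at least $1-\eta$. On this event, every $W$ as in the corollary satisfies
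$$
|\dot F|\le2\varepsilon\|\Omega\|,\qquad \ddot F\le2\varepsilon\|\Omega\|^2\qquad\text{for all }\Omega. \tag{13}
$$

*Choice of pivot.* Let $R_{ij}=T_i-P_{ij}V_j$. Then $d_{ij}=\sigma\,\mathbb E\big[\sqrt{R_{ij}+P_{ij}}-\sqrt{R_{ij}}\big]$. Since $R_{ij}+P_{ij}\le1$,
$$
\sigma P_{ij}/2\le d_{ij}\le\sigma\sqrt{P_{ij}}.
$$
Suppose that some row has $P_{ij}\le1-\delta$ for all $j$. Choose $(a,b)$ to maximize $d_{ab}$ over all entries with $P_{ab}\le1-\delta$.

The row in question has an entry with $P_{ij}\ge1/n$, so $d_{ab}\ge\sigma/(2n)$. Hence $u=P_{ab}\ge1/(4n^2)\ge\delta$. All other entries of $P$ in row $a$ and column $b$ are then at most $1-\delta$. Therefore (6) holds, and with it (8).

*A quantitative form of Lemma 3.* Given $R>0$, put $x=\sqrt R$ and $y=\sqrt{R+u}$. The variable $T$ equals $y^2$ with probability $\theta$ and $x^2$ otherwise. A direct computation gives
$$
\min_c\mathbb E\big[T^{-1/2}(T-c)^2\mid R\big]=\frac{\sigma u^2}{\theta x+(1-\theta)y},\qquad \operatorname{Cov}(T^{1/2},T\mid R)=\frac{\sigma u^2}{x+y}.
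$$
The ratio of the first quantity to the second is
$$1+\frac{(1-\theta)x+\theta y}{\theta x+(1-\theta)y}\ge1+\theta.$$
If $R=0$, then $c=0$, and the corresponding ratio is $1/(1-\theta)\ge1+\theta$. Thus (8) yields
$$
\ddot F+W_{ab}\dot F\ge\theta(1-u)^2d_{ab}\ge\frac{\theta\sigma(1-u)^2}{2n}.
$$

By (13) and $\|\Omega\|^2=2(1-u)$, the left side is less than $8\varepsilon\sqrt{1-u}$. Since $1-u\ge\delta$, we get $\varepsilon>\theta\sigma\delta^{3/2}/(16n)$. This contradicts the definition of $\varepsilon$.

Every row therefore has an entry with $P_{ij}>1-\delta>\frac12$. These entries lie in distinct columns and define a signed permutation $\Pi$. Each row contributes $2(1-|W_{ij}|)\le2\delta$ to $\|W-\Pi\|^2$. ∎

### A.2 Verification of inequality (10)

Let $q\ge32$ and $0<x\le x_0=1-10/q$. Put $L(x)=(1+x)/2-2/q$. Since $\alpha,\beta<1/q$, the right side of (10) is at least $(1-q^{-x})L(x)$. It suffices to show that
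$$f(x)=(1-q^{-x})L(x)-x>0 .$$

On $[0,1]$ we have $L\ge7/16$, and $\log q>3$. Hence
$$f''(x)=q^{-x}\log q\,\big(1-L(x)\log q\big)<0 .$$
Also $f(0)=0$. At the other endpoint, $L(x_0)=1-7/q$, so $f(x_0)>(3-q^{10/q})/q$. This is positive because $q^{10/q}\le32^{10/32}=2^{25/16}<3$. By concavity, $f>0$ on $(0,x_0]$. ∎

### A.3 Passing to higher dimensions

**Lemma 6 (Direct sums).** Let $p>2$, and let $F$ be $\Phi_p$ or the Bernoulli–Gaussian objective $F_p$. Suppose that $W_1,\dots,W_m$ are nondegenerate local maximizers in their own dimensions, with $\Lambda_k\succ0$ for each $k$. The $1\times1$ matrix $(1)$ is allowed as a block. Then $W_1\oplus\dots\oplus W_m$ is a nondegenerate local maximizer.

*Proof.* The block $(1)$ has $\Lambda=d_{11}>0$ and no nonzero tangent vectors, so it meets the hypotheses.

At the direct sum, the weights vanish outside the diagonal blocks. Inside block $k$, they agree with the weights of $W_k$. Hence $\Lambda=\bigoplus_k\Lambda_k$ is symmetric, and the direct sum is critical.

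Split $\Delta=\Omega W$ into blocks $\Delta_{kl}$. Each $\Delta_{kk}=\Omega_{kk}W_k$ is tangent at $W_k$, and $\Gamma$ involves only these diagonal blocks. By (3),
$$
\ddot F=\sum_k\ddot F_k(\Delta_{kk})-\sum_{k\ne l}\langle\Lambda_k,\Delta_{kl}\Delta_{kl}^\top\rangle,
$$
where $\ddot F_k$ is the second variation at $W_k$. This is negative unless $\Delta=0$. ∎

### A.4 A rigid matrix in dimension seven

We prove Proposition 1 using the standard circulant weighing matrix of order seven and weight four (Geramita and Seberry, 1979). With indices modulo $7$, let
$$C_{ii}=-\tfrac12,\qquad C_{i,i+h}=\tfrac12\quad\text{for }h\in\{1,2,4\},$$
and let all other entries be zero. For $h\in\{1,2,4\}$, rows $i$ and $i+h$ share exactly the columns $i+h$ and $i+2h$. The products of their entries in these columns are $-\frac14$ and $\frac14$. Hence $C\in O(7)$.

**Lemma 7 (Rigidity).** A tangent vector at $C$ that vanishes off the support of $C$ is zero.

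*Proof.* Write $\Delta_{i,i+k}=C_{i,i+k}\,x_k(i)$ for $k\in\{0,1,2,4\}$. The condition $\Delta C^\top+C\Delta^\top=0$ becomes
$$
\sum_kx_k(i)=0,\qquad x_h(i)+x_0(i+h)=x_{2h}(i)+x_h(i+h)\quad\text{for }h\in\{1,2,4\}.
$$
This system is invariant under shifts of $i$. It therefore suffices to consider solutions $x_k(i)=\xi_k\omega^i$ with $\omega^7=1$.

The second family of equations reads $\xi_{2h}-\xi_0=(1-\omega^h)(\xi_h-\xi_0)$. Following the cycle $1\to2\to4\to1$ gives
$$\xi_1-\xi_0=(1-\omega)(1-\omega^2)(1-\omega^4)\,(\xi_1-\xi_0).$$
The product on the right is zero if $\omega=1$. Otherwise its squared modulus is $\prod_{k=1}^6(1-\omega^k)=7$. In both cases $\xi_1=\xi_0$, and so all the $\xi_k$ are equal. The first equation then makes them zero. ∎

*Proof of Proposition 1.* (a) Let $W^\ast=C\oplus I_{n-7}$. Lemma 7 extends to $W^\ast$, because tangent vectors at an identity matrix have zero diagonal. Write $W_{\rm off}$ for the part of $W$ outside the support of $W^\ast$. Expanding $W=e^\Omega W^\ast$ shows that there is $c>0$ with
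$$\|W_{\rm off}\|\ge c\,\|W-W^\ast\|$$
for all $W\in O(n)$ near $W^\ast$.

Both objectives have the form $F(W)=\sum_i\phi(w_i)$ with $\phi(w)=\sum_I\pi_{|I|}\|w_I\|^p$. Here $w_I$ keeps only the coordinates in $I$, all $\pi_k$ are nonnegative, and $\pi_1>0$. If $\Sigma$ is the support of $w_i^\ast$, then
$$
\phi(w)\ge\phi(w_\Sigma)+\pi_1\sum_{j\notin\Sigma}|w_j|^p .
$$
The map $w\mapsto\phi(w_\Sigma)$ is smooth near $w_i^\ast$, and by symmetry its gradient there is parallel to $w_i^\ast$. For a unit vector $w$, we have $\langle w_i^\ast,w-w_i^\ast\rangle=-\frac12\|w-w_i^\ast\|^2$. Hence there are constants $c_1,c_2>0$ such that, near $W^\ast$,
$$
F(W)-F(W^\ast)\ge c_1\|W-W^\ast\|^p-c_2\|W-W^\ast\|^2 .
$$
Since $p<2$, the matrix $W^\ast$ is a strict local minimizer.

(b) At $C$, the weights equal a common value $d$ on the support and vanish elsewhere. Thus $\Lambda=dI$, the matrix $C$ is critical, and (3) gives
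$$\ddot F=-d\,\|\Delta_{\rm off}\|^2+\Gamma(\Delta).$$

If all four variables $V_j$ on the support of row $i$ equal one, then $T_i=1$ and $\sum_jC_{ij}\Delta_{ij}V_j=0$. Otherwise $T_i\le\frac34$. Consequently $d\to\theta^4(1-\theta)$ as $p\to\infty$, and for $s\ge1$,
$$\Gamma(\Delta)\le2s\,(3/4)^{s-1}\|\Delta\|^2 .$$
The coefficient on the right tends to zero. By Lemma 7, $C$ is a nondegenerate local maximizer for all large $p$. Lemma 6 extends this to every $n\ge7$. ∎
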